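# Testing in mixed-effects FANOVA models with large random effects of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the detection of a global trend belonging to a Besov ball in a mixed-effects functional ANOVA model with $m\ge2$ subjects and a known noise level. Abramovich and Angelini (2006) attained the white-noise rate of testing when the random effects have a known spike-and-slab distribution and are of no larger order than the noise. We remove both restrictions. The wavelet coefficients of the random effects are assumed independent, symmetric and unimodal. They satisfy either a moment bound of some positive order on the scale of the noise, or only a bound, smaller than one, on the probability of exceeding that scale. For every fixed $m$ we obtain separation bounds that match up to constants, apart from the square root of a logarithm in one boundary case. In the second class the amplitudes are unrestricted, and the limiting minimax error is a binomial probability. For this class and Sobolev alternatives, nontrivial testing at the white-noise rate is possible if and only if $m\ge5$. If $m$ tends to infinity, however slowly, the white-noise rate is minimax for both classes. An adaptive test is given for sufficiently many subjects or moments.

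*MSC:* Primary 62G10; Secondary 62G20, 62G35

*Keywords:* Besov spaces; Functional analysis of variance; Minimax testing; Mixed effects; Unimodality; Wavelets

## 1. Introduction

In many experiments a small number of subjects is observed with very accurate instruments. Each subject yields a curve, and the curves differ from one another by much more than the measurement error. Mixed-effects *functional analysis of variance* (FANOVA) describes such data by a trend common to the population, a random function for each subject, and noise. A basic question is whether the common trend is present at all.

Without random effects this is the problem of detecting a signal in white noise. Its minimax theory goes back to Ingster (1982), and was developed for Besov alternatives by Spokoiny (1996) and Lepski and Spokoiny (1999); see also Ingster and Suslina (2003). Abramovich et al. (2004) carried it over to fixed-effects FANOVA. Abramovich and Angelini (2006) then added random effects whose wavelet coefficients are independent mixtures of a point mass at zero and a Gaussian slab. Their main theorem shows that a thresholding test based on the average curve attains the white-noise rate. It requires the mixing probabilities and slab variances to be known, and the slab variances to be bounded by a multiple of the noise variance. The random effects thus vanish together with the noise.

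Later work includes the inference procedures of Antoniadis and Sapatinas (2007) and the minimax estimators of Giacofci et al. (2018). Mostafaiy and Dawood (2026) found separation rates for Sobolev alternatives, allowing general dependence within subjects, when the number of subjects tends to infinity. In sequence models, the cost of weak assumptions on the noise was studied by Marteau and Sapatinas (2016), Comminges et al. (2021) and Li et al. (2023). The last of these exhibits a change in the testing rate at four finite moments. To our knowledge, the minimax rate has not been determined for a fixed number of subjects whose random effects are sparse but arbitrarily large.

We treat this problem for random effects with independent, symmetric and unimodal wavelet coefficients of otherwise unknown distribution. The average curve is then inadequate, and our test looks instead for coefficients on which several subjects nearly *agree*. By unimodality, an accidental agreement far from zero is unlikely: each further agreeing subject gives the resulting statistic at least one more finite moment. For Sobolev alternatives of smoothness $s$, noise level $\eta$ and sparse random effects of unrestricted size, nontrivial testing with $m=2,3,4$ and $m\ge5$ subjects begins at the separations
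$$\eta^{s/(s+1)},\qquad \eta^{2s/(2s+1)},\qquad \eta^{3s/(3s+1)},\qquad \eta^{4s/(4s+1)},$$
respectively. Theorem 1 gives the corresponding bounds for Besov balls, with a logarithmic gap in one boundary case. For $m\ge2$ it also gives the rate of Abramovich and Angelini (2006) under their assumptions, without knowledge of the individual mixing probabilities and variances.

Several ingredients have precedents. Clusters of close observations are used to estimate a common mean from heteroscedastic data by Chierichetti et al. (2014), Pensia et al. (2019) and Devroye et al. (2020). Products of independent observations, or of their signs, avoid an unknown centring in Chen and Qin (2010) and Wang et al. (2015). Conditioning on absolute values is classical (Efron, 1969), and level-dependent thresholding follows Spokoiny (1996).

Section 2 sets out the model. The tests and the main theorems are in Section 3, and Section 4 applies them to spike-and-slab random effects. Section 5 discusses limitations. Both theorems are proved in the appendix.

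## 2. The testing problem in mixed-effects FANOVA

### 2.1. Model and hypotheses

We observe
$$dY_{i,l}(t)=\{\mu_0+\mu(t)+\Gamma_i(t)+V_l(t)\}\,dt+\varepsilon\,dW_{i,l}(t),\qquad t\in[0,1], \tag{1}$$
for treatments $i=1,\dots,r$ and subjects $l=1,\dots,m$. Here $\mu_0$ is a constant, the global trend $\mu$ integrates to zero, and $\sum_i\Gamma_i\equiv0$. The random effects $V_l$ are i.i.d. and independent of the independent Wiener processes $W_{i,l}$. The noise level $\varepsilon$ is known. The null hypothesis is $H_0:\mu\equiv0$.

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be an orthonormal periodic wavelet basis, and put
$$\sigma=\varepsilon/\sqrt r,\qquad \eta=\sigma/\sqrt m .$$
Averaging over treatments only, we obtain
$$X_{jk,l}=\frac1r\sum_{i=1}^r\int\psi_{jk}\,dY_{i,l}=\mu_{jk}+V_{jk,l}+\sigma\xi_{jk,l}, \tag{2}$$
with independent standard Gaussian $\xi_{jk,l}$. The scaling coefficient of $V_l$ is assumed independent of its wavelet coefficients. The rest of the data is then independent of (2), and its law does not involve $\mu$. We therefore work with (2), which does not require $V_l$ to be square integrable.

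### 2.2. The alternatives

Throughout, $1\le p,q\le\infty$ and $s>(1/p-1/2)_+$. Write
$$s_*=s+\frac12-\frac1p,\qquad s'=\min(s,s_*),\qquad s''=\min\Big(s,\ s-\frac1{2p}+\frac14\Big).$$
These numbers are positive. With $p'=\min(p,2)$ they satisfy $4s''+1=4s'+2/p'$.

Let $\mu_j=(\mu_{jk})_k$. The ball $B^s_{p,q}(M)$ consists of the functions with zero integral for which the sequence $(2^{js_*}\|\mu_j\|_p)_{j\ge0}$ has $\ell_q$ norm at most $M$. For wavelets of regularity greater than $s$ this norm is equivalent to the usual Besov norm. The alternative is
$$H_1:\ \mu\in\mathcal F(\rho)=\{\mu\in B^s_{p,q}(M):\|\mu\|_2\ge\rho\}.$$

### 2.3. Classes of random effects

We assume that the $V_{jk,l}$ are independent and that each has a symmetric distribution, unimodal about zero. An atom at zero is allowed. The distribution may depend on $(j,k)$, but not on $l$. Among such laws we consider the classes
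$$\begin{aligned}
\mathcal V_\nu(K)&:\quad E|V_{jk,l}|^\nu\le(K\sigma)^\nu\ \text{ for all }j,k&&(\nu>0,\ K>0),\\
\mathcal V_0(\bar\pi,K)&:\quad P(|V_{jk,l}|>K\sigma)\le\bar\pi\ \text{ for all }j,k&&(0<\bar\pi<1,\ K\ge0).
\end{aligned}\tag{3}$$
Markov's inequality gives $\mathcal V_\nu(K)\subset\mathcal V_0(1/2,2^{1/\nu}K)$.

The model of Abramovich and Angelini (2006) is
$$V_{jk,l}\sim\pi_j\,\mathrm N(0,\tau_j^2)+(1-\pi_j)\,\delta_0,\qquad \kappa_j=\tau_j/\sigma. \tag{4}$$
They assume that $\kappa_j$ is bounded. We read this bound as uniform in $j$ and $\eta$; see Corollary 3 for the reason. Their laws then belong to $\mathcal V_\nu(K)$ for every $\nu$, with a suitable $K$. By contrast, (4) belongs to $\mathcal V_0(\bar\pi,0)$ whenever $\sup_j\pi_j\le\bar\pi$, whatever the $\tau_j$ may be.

## 3. Main results

### 3.1. Background on minimax testing

For a class $\mathcal V$ and a possibly randomized test $\phi$, let
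$$\alpha(\phi)=\sup_{Q\in\mathcal V}P_{0,Q}(\phi=1),\qquad \beta(\phi,\rho)=\sup_{Q\in\mathcal V}\ \sup_{\mu\in\mathcal F(\rho)}P_{\mu,Q}(\phi=0).$$
Put $\mathcal E(\phi,\rho)=\alpha(\phi)+\beta(\phi,\rho)$ and $\mathcal E(\rho)=\inf_\phi\mathcal E(\phi,\rho)$.

**Definition 1.** We call $\rho=\rho(\eta)$ the minimax rate of testing if for every $\delta>0$ there are $c,C>0$ such that, eventually, $\mathcal E(c\rho)\ge1-\delta$ and $\mathcal E(C\rho)\le\delta$.

Our rates are indexed by a number $D\in[0,\infty]$:
$$\gamma_D=\min(4s'',\,Ds_*),\qquad \rho_D=M\,(\eta/M)^{\gamma_D/(1+\gamma_D)}. \tag{5}$$
Thus $\rho_\infty\asymp\eta^{4s''/(4s''+1)}$ is the classical white-noise rate. We set $\ell_D=1$, except in the *boundary case* where $p<2$ and $Ds_*=4s''$. There we set $\ell_D=\ln(eM/\eta)$.

### 3.2. Minimax test

The test uses $n$ rescaled observations $U_{jk,1},\dots,U_{jk,n}$ of each coefficient and looks for agreement among $b$ of them. We consider three settings. In the table, $A\ge1$ is a constant and $N\sim\mathrm{Bin}(m,1-\bar\pi)$.

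| Setting | Class | Subjects | $n$ | $b$ | Scale $h$ | $D$ | $\beta_0$ |
|---|---|---|---|---|---|---|---|
| (a) | $\mathcal V_\nu(K)$ | fixed $m\ge2$ | $m$ | $m$ | $A\sigma$ | $m(1+\nu)-1$ | $0$ |
| (b) | $\mathcal V_0(\bar\pi,K)$ | fixed $m\ge2$ | $m$ | any of $2,\dots,m$ | $A\sigma$ | $b-1$ | $P(N<b)$ |
| (c) | $\mathcal V_0(\bar\pi,K)$ | any $m\ge m_*$ | fixed, $\ge2$ | $n$ | $A\eta$ | $n-1$ | $0$ |

In (a) and (b), let $U_{jk,l}=X_{jk,l}/h$. In (c), form $n$ disjoint groups of $g$ subjects, where $g$ is the largest odd integer not exceeding $m/n$. Then $U_{jk,l}$ is the median of the $(j,k)$ coefficients in group $l$, divided by $h$.

Define
$$G_{jk}=\max\Big\{|U_{jk,l}|:\ \#\{i:|U_{jk,l}|\le|U_{jk,i}|\le|U_{jk,l}|+2\}\ge b\Big\},\qquad S_{jk}=\operatorname{sgn}(U_{jk,1}U_{jk,2}),$$
with $\max\emptyset=0$. So $G_{jk}$ locates the outermost cluster of $b$ absolute values. We shall see that its $D$th moment is bounded under $H_0$.

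Put $\gamma=\gamma_D$ and
$$L=M/\eta,\qquad R=\rho_D/\eta=L^{1/(1+\gamma)},\qquad d=\gamma/s_*\le D,\qquad y_j=2^j/R^d .$$
At level $j$ we retain the values of $G_{jk}$ that fall in a window $I_j\subset[1,\infty)$. Let $H\ge2$ be a constant.

*Case 1: $d\le4$.* This means that $p\ge2$ or $D\le4$. For $y_j\le1$ take $I_j=[1,2HR]$. For $y_j>1$ take $I_j=\emptyset$ if $p\le2$. If $p>2$, take the possibly empty interval
$$I_j=[1,\,2Ry_j^{-\zeta}],\qquad \zeta=\frac{3s_*}{4-8/p}.$$

*Case 2: $d>4$.* Now $p<2$ and $D>4$. Take $I_j=[1,\infty)$ for $2^j\le R^4$, and $I_j=\emptyset$ for $2^j>R^d$. On the intermediate levels take $I_j=[\lambda_j,\infty)$, where
$$\lambda_j=\begin{cases}(2^j/R^4)^\zeta,&Ds_*\ge4s'',\\ R\,y_j^{\zeta},&Ds_*<4s'',\end{cases}\qquad \zeta=\frac12\Big(\frac1{D-4}+\frac{ps_*}{2-p}\Big).$$

Finally, let
$$w_{jk}=\mathbf 1\{2^j\le R^4\}+G_{jk}^2\mathbf 1\{G_{jk}\in I_j\},\qquad T=\sum_{j,k}w_{jk}S_{jk},$$
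which is a finite sum, and define
$$\phi^*=\mathbf 1\Big\{\max_{j:\,y_j\le1}\ \max_kG_{jk}>HR/2\quad\text{or}\quad T>H'R^2\ell_D^{1/2}\Big\}. \tag{6}$$
The maximum detects a single large coefficient, while $T$ accumulates the smaller ones. The signs centre $T$ exactly under every admissible law. The test therefore uses only the constants of the class, and not the law itself.

**Theorem 1.** *Let $1\le p,q\le\infty$, $s>(1/p-1/2)_+$ and $0<\delta<1$, and let the random effects be as in Section 2.3. There are positive constants $A,H,H',c,C,\eta_0,m_*$ such that, for $\eta\le\eta_0M$, the test (6) has $\alpha(\phi^*)\le\delta$ and the following bounds hold.*

*(a) For $\mathcal V_\nu(K)$, $m\ge2$ and $D=m(1+\nu)-1$,*
$$\mathcal E(\phi^*,C\ell_D^{1/2}\rho_D)\le\delta,\qquad \mathcal E(c\rho_D)\ge1-\delta .$$

*(b) For $\mathcal V_0(\bar\pi,K)$, $2\le b\le m$ and $D=b-1$,*
$$\mathcal E(\phi^*,C\ell_D^{1/2}\rho_D)\le P(N<b)+\delta,\qquad \mathcal E(c\rho_D)\ge P(N\le b)-\delta .$$
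*The lower bound also holds for $b=1$. Moreover, $\mathcal E(c\rho_\infty)\ge1-\delta$.*

*(c) For $\mathcal V_0(\bar\pi,K)$ and every $m\ge m_*$, with $n$ the smallest integer such that $(n-1)s_*>4s''$,*
$$\mathcal E(\phi^*,C\rho_\infty)\le\delta,\qquad \mathcal E(c\rho_\infty)\ge1-\delta .$$

*The constants depend only on $\delta,s,p$, the constants of the class and, in (a) and (b), on $m$. Each lower bound already holds for a single known law of the form (4) in the class.*

Outside the boundary case, part (a) says that $\rho_D$ is the minimax rate. Part (c) says that $\rho_\infty$ is the minimax rate when $m\to\infty$ and $\eta\to0$, with no relation required between the two. In part (b) the error cannot be made arbitrarily small, but its limit can be found exactly.

**Corollary 1.** *Consider $\mathcal V_0(\bar\pi,K)$ with $m\ge2$ and $M$ fixed. Let $0<x\le4s''$, excluding $x=4s''$ when $p<2$ and $4s''/s_*$ is an integer. Then*
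$$\lim_{C\to\infty}\ \limsup_{\eta\to0}\ \Big|\,\mathcal E\big(C\eta^{x/(1+x)}\big)-P\big(N\le\lceil x/s_*\rceil\big)\Big|=0 .$$
*If $x<4s''$ and $x/s_*$ is not an integer, the inner limit is zero for every $C>0$.*

*Proof.* Let $i=\lceil x/s_*\rceil$. For $b=\min(i,m)$ we have $\gamma_{b-1}<x$. Part (b) therefore gives $\liminf\mathcal E\ge P(N\le i)$ for every $C$. If $i\ge m$, this probability is one and we are done.

Otherwise apply the upper bound with $b=i+1$. Either $\gamma_i=x$ and $\ell_i=1$, or $\gamma_i>x$ and $\ell_i^{1/2}\rho_i=o(\eta^{x/(1+x)})$. The latter holds under the conditions of the last assertion. □

**Remark 1.** For $p=2$, the limiting error at the white-noise rate is $P(N\le4)$. It equals one for $m\le4$, however small $\bar\pi$ is. For $m=5$ it equals $1-(1-\bar\pi)^5$.

### 3.3. Adaptive test

The test (6) depends on the Besov parameters. This dependence can be removed when $D$ is large enough. Suppose that $D>4$. For $J\ge0$ put
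$$\lambda_{J,j}=1\quad(j\le J),\qquad \lambda_{J,j}=\{(j-J)^22^{j-J}\}^{1/(D-4)}\quad(j>J),$$
$$w^{(J)}_{jk}=\mathbf 1\{j\le J\}+G_{jk}^2\mathbf 1\{G_{jk}\ge\lambda_{J,j}\},\qquad T_J=\sum_{j,k}w^{(J)}_{jk}S_{jk},\qquad v_J^2=\sum_{j,k}\big(w_{jk}^{(J)}\big)^2 .$$
With $u_j=H\{(j+1)^22^j\}^{1/D}$ and $t_J^2=2\ln\{6(J+1)^2/\delta\}$, define
$$\phi^{\rm a}=\mathbf 1\{G_{jk}>u_j\text{ for some }(j,k),\ \text{ or }\ T_J>t_Jv_J\text{ for some }J\}.$$

**Theorem 2.** *Fix $0<\delta<1$ and one of the settings (a)–(c) with $D>4$. The constants $A,H$, and $m_*$ in (c), can be chosen independently of $(s,p,q,M)$ so that $\alpha(\phi^{\rm a})\le\delta$ and the following holds. For every ball with $s>(1/p-1/2)_+$ and $Ds_*>4s''$, there is a constant $C$ such that*
$$\mathcal E\Big(\phi^{\rm a},\ C\rho_\infty\{\ln\ln(M/\eta)\}^{s'/(4s''+1)}\Big)\le\beta_0+\delta$$
*for all sufficiently small $\eta/M$.*

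This is the adaptive rate that Abramovich and Angelini (2006) obtained for known, small random effects. An iterated logarithmic loss is needed for adaptation even in white noise (Spokoiny, 1996).

## 4. Applications to spike-and-slab random effects

### 4.1. Conditions for the white-noise rate

**Corollary 2.** *In model (4) with unknown $\pi_j$ and $\tau_j$, the minimax rate as $\eta\to0$ is $\eta^{4s''/(4s''+1)}$ under either of the following conditions.*

*(i) The number $m\ge2$ is arbitrary, and $\sup_j\pi_j\kappa_j^\nu\le K'$ for given $K'$ and $\nu>0$ with $(2\nu+1)s_*>4s''$. For $p\ge2$, the value $\nu=3/2$ is sufficient.*

*(ii) We have $m\to\infty$, and $\sup_j\pi_j\le\bar\pi$ for a given $\bar\pi<1$. The $\tau_j$ are unrestricted.*

*Proof.* Statement (ii) follows from Theorem 1(c). Under (i), the law belongs to $\mathcal V_\nu(K)\subset\mathcal V_0(1/2,2^{1/\nu}K)$ for some $K$. Use part (c) for $m\ge m_*$. For the finitely many smaller $m$, use part (a), where $D\ge2\nu+1$. The lower bound is Lemma 4 of the appendix. □

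Condition (i) holds for every $\nu$ when $\kappa_j$ is bounded. It thus covers the situation of Theorem 1 of Abramovich and Angelini (2006) for all $m\ge2$. Under condition (ii), no test based on the average curve can succeed.

**Proposition 1.** *Consider the laws (4) with $\sup_j\pi_j\le\bar\pi$. If $\phi$ depends only on the averages $\bar X_{jk}=m^{-1}\sum_lX_{jk,l}$, then $\mathcal E(\phi,\rho)\ge1-(1-\bar\pi)^m$ for every $\rho\le M$.*

*Proof.* Take $\mu=M\psi_{00}$ and $\pi_0=\bar\pi$. Condition on the set of subjects whose coefficient $V_{00,l}$ comes from the slab. If this set is nonempty, $\bar X_{00}$ is Gaussian with standard deviation at least $\tau_0/m$. The total variation distance between the two laws of the averages is therefore at most $(1-\bar\pi)^m+mM/\tau_0$. Let $\tau_0\to\infty$. □

### 4.2. Exponentially decreasing parameters

The main example of Abramovich and Angelini (2006) is $\tau_j^2=c_12^{-a_1j}$ and $\pi_j=\min(1,c_22^{-a_2j})$. We can now treat it with parameters that do not shrink with the noise.

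**Corollary 3.** *Let $c_1>0$, $c_2\ge1$, $a_1\ge0$ and $a_2>0$ be given and fixed. As $m\to\infty$ and $\eta\to0$, the minimax rate in this example is $m^{-1/2}+\eta^{4s''/(4s''+1)}$.*

*Proof.* Choose $j_0$ such that $\pi_j\le1/2$ for $j>j_0$. Apply Theorem 1(c) after replacing the data on levels $j\le j_0$ by simulated noise. This detects the part of $\mu$ on levels $j>j_0$ when its norm is at least $C\rho_\infty$.

Reject also when $\sum_{j\le j_0}\sum_k\bar X_{jk}^2>v/\delta$, where $v=2^{j_0+1}(c_1/m+\eta^2)$. By Markov's inequality, this second test has both errors at most $\delta$ when the remaining part of $\mu$ has norm greater than $2(v/\delta)^{1/2}$. Since $\eta\le\rho_\infty$, the upper bound follows.

Lemma 4 gives the lower bound $\rho_\infty$. Since $\pi_0=1$, the laws under $\mu=0$ and $\mu=\rho\psi_{00}$ are at total variation distance at most $\rho(m/c_1)^{1/2}$. This gives the lower bound $m^{-1/2}$. □

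Mostafaiy and Dawood (2026) obtained a rate of this two-term form for Sobolev classes in their sampling model. When $a_1>0$, our example has $\kappa_j\to0$ as $j\to\infty$ for each noise level. A bound on $\limsup_j\kappa_j$ alone therefore does not guarantee the white-noise rate.

## 5. Concluding remarks

For independent, symmetric and unimodal coefficients, the amplitude of sparse random effects need not limit the detection of a trend. The rate is governed by the number of subjects that agree on a coefficient and by any available moments, through the single index $D$.

Some questions remain open. In the boundary case $p<2$, $Ds_*=4s''$, our bounds differ by the square root of a logarithm. Theorem 1 concerns the worst case over a class, and a particular law in the class may allow a faster rate. Our tests need at least two subjects and a known noise level, whereas the theorem of Abramovich and Angelini (2006), with its known law, also covers $m=1$. Finally, the critical values come from conservative inequalities, and we have not studied their numerical calibration.

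## Appendix

**Proof of Theorem 1.** Put $\delta'=\delta/3$ and $\theta_{jk}=\mu_{jk}/h$, and assume $\eta\le M$. Set $\nu=0$ in (b) and (c), so that $D=b(1+\nu)-1$ in all settings. Constants have the dependence allowed in the theorem, and $C$ may change from line to line. We have $\eta\le h\le C\eta$, so every $\mu$ in the ball satisfies
$$\|\theta_j\|_p\le L_j:=L2^{-js_*}=Ry_j^{-s_*},\qquad \|\theta_j\|_{p'}\le L2^{-js'}. \tag{7}$$
For $p>2$ the second bound follows from Hölder's inequality. We use five lemmas, which are proved after the main argument.

**Lemma 1.** *One can choose $A$, and $m_*$ in (c), so that the following holds with constants $a\in(0,1)$ and $B$, uniformly over the class. The errors $Z_{jk,l}=U_{jk,l}-\theta_{jk}$ are independent. For each $(j,k)$ they have a common positive, symmetric, unimodal density, and*
$$P(|Z_{jk,l}|\le1)\ge a,\qquad E|Z_{jk,l}|^\nu\le B,\qquad P\{\mathrm{Bin}(n,a)<b\}\le\beta_0+\delta' .$$

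Let $\lambda_*=2/a$. For an interval $I\subset[1,\infty)$, put $\Delta(I)=\sup_{x\in I}x^{4-D}$, with $\Delta(\emptyset)=0$. Given $\chi\in\{0,1\}$, say that a number $\theta$ is *covered* by $(\chi,I)$ if
$$\big(\chi=1\text{ and }|\theta|\le\lambda_*\big)\quad\text{or}\quad\big(|\theta|>\lambda_*\text{ and }[\,|\theta|/2,\,2|\theta|\,]\subset I\big).$$

**Lemma 2.** *Fix $(j,k)$ and omit these indices. Let $w=\chi+G^2\mathbf 1\{G\in I\}$, where $\Delta(I)<\infty$. There are constants $C_1,c_*>0$, not depending on $\theta,\chi,I$, such that:*

*(i) $P(G<|\theta|-1)\le\beta_0+\delta'$;*

*(ii) $E[G^D\mathbf 1\{G>2|\theta|\}]\le C_1$;*

*(iii) $Ew^2\le2\chi+2C_1\Delta(I)+32\theta^4$;*

*(iv) $E(wS)\ge0$, with equality if $\theta=0$, and $E(wS)\ge c_*\theta^2$ if $\theta$ is covered.*

**Lemma 3.** *Let $\chi_j=\mathbf 1\{2^j\le R^4\}$. There is a constant $C_2$, depending also on $H$, such that*
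$$\sum_j2^j\Delta(I_j)\le C_2R^4\ell_D .$$
*If $\theta$ satisfies (7) and $\|\theta\|_\infty\le HR$, then the sum of $\theta_{jk}^2$ over the coefficients not covered by $(\chi_j,I_j)$ is at most $C_2R^2\ell_D$.*

*Upper bounds.* Under $H_0$, Lemma 2(ii) and Markov's inequality bound the probability of the first event in (6) by
$$2R^dC_1(HR/2)^{-D}\le2C_1(2/H)^D .$$
Choose $H$ to make this at most $\delta'$. Whenever $\|\theta\|_\infty\le HR$, independence and Lemmas 2 and 3 give
$$ET\ge c_*\big(\|\theta\|_2^2-C_2R^2\ell_D\big),\qquad \operatorname{Var}T\le C_3\big(R^4\ell_D+R^2\|\theta\|_2^2\big). \tag{8}$$
Under $H_0$ we have $ET=0$. With $H'=(C_3/\delta')^{1/2}$, Chebyshev's inequality yields $\alpha(\phi^*)\le2\delta'$.

Now let $\|\theta\|_2^2\ge C_4R^2\ell_D$. Suppose first that $|\theta_{jk}|>HR$ for some $(j,k)$. Then $y_j<1$ by (7), and $|\theta_{jk}|-1>HR/2$. By Lemma 2(i), the test accepts with probability at most $\beta_0+\delta'$.

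Otherwise (8) applies. For $C_4\ge\max(2C_2,4H'/c_*)$ it gives
$$ET\ge c_*\|\theta\|_2^2/2\ge2H'R^2\ell_D^{1/2},$$
and hence
$$P(\phi^*=0)\le\frac{4\operatorname{Var}T}{(ET)^2}\le\frac{16C_3}{c_*^2}\big(C_4^{-2}+C_4^{-1}\big).$$
This is at most $\delta'$ for large $C_4$. Since $hR\le C\rho_D$, all three upper bounds follow. In (c), the choice of $n$ ensures that $\rho_D=\rho_\infty$ and $\ell_D=1$.

*Lower bounds.* Let $P_0$ be the null law of the data, and let $\bar P$ be their law under a prior supported on $\mathcal F(\rho)$. The sum of the two errors of any test is at least $1-\mathrm{TV}(\bar P,P_0)$.

**Lemma 4.** *For every law of the random effects, every $m$ and every $0<c\le1$, there is a prior on $\mathcal F(c\rho_\infty/2)$ with $\mathrm{TV}(\bar P,P_0)\le c^2$.*

**Lemma 5.** *Consider (4) and a level $j$ with $0<\pi_j<1$ and $\kappa_j\ge1$. Let $\mu=u\psi_{jk}$, where $k$ and $u$ are independent and uniform on $\{0,\dots,2^j-1\}$ and $[\tau_j,2\tau_j]$. For $1\le b\le m$,*
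$$\mathrm{TV}(\bar P,P_0)\le P\{\mathrm{Bin}(m,1-\pi_j)>b\}+C_m\big(2^{-j}\pi_j^{-m}\kappa_j^{b-1}\big)^{1/2},$$
*where $C_m$ depends only on $m$.*

Lemma 4, applied to $V\equiv0$, proves all the lower bounds involving $\rho_\infty$. It also proves those in (a) and (b) when $\gamma_D=4s''$.

Suppose then that $\gamma_D=Ds_*$. On every level take
$$\tau_j=\tfrac12M2^{-js_*},\qquad \pi_j=\begin{cases}\min\{1/2,\ K^\nu/(\kappa_j^\nu E|\xi|^\nu)\}&\text{in (a)},\\ \bar\pi&\text{in (b)}.\end{cases}$$
This law belongs to the relevant class. Given $c\le1/2$, let $j$ be the largest level with $\tau_j\ge c\rho_D$. The prior of Lemma 5 is supported on $\mathcal F(c\rho_D)$. Also $\kappa_j\ge cR/\sqrt m\ge1$ for small $\eta/M$.

We have $\tau_j<2^{s_*}c\rho_D$ and $\rho_D/M=R^{-Ds_*}$. It follows that
$$\kappa_j\le2^{s_*}cR,\qquad 2^{-j}=(2\tau_j/M)^{1/s_*}\le Cc^{1/s_*}R^{-D}.$$
In (a), $b=m$ and $\pi_j^{-1}\le C\kappa_j^\nu$. In (b), $\pi_j$ is constant. In both settings, therefore,
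$$2^{-j}\pi_j^{-m}\kappa_j^{b-1}\le C2^{-j}\kappa_j^D\le Cc^{D+1/s_*}.$$
The second term in Lemma 5 is thus at most $\delta$ for small $c$. The first term is zero in (a) and equals $P(N>b)$ in (b). The argument includes $b=1$, $D=0$. □

**Proof of Lemma 1.** A convolution of symmetric unimodal laws is symmetric unimodal (Wintner's theorem; see Dharmadhikari and Joag-Dev, 1988, Chapter 1). Hence $V+\sigma\xi$ has a positive, symmetric, unimodal density $f$. Its distribution function $F$ is concave on $[0,\infty)$.

In (a), take $B=2^\nu(K^\nu+E|\xi|^\nu)$ and $a=1-BA^{-\nu}$. In (b), take $B=1$ and $a=(1-\bar\pi)P(|\xi|\le A-K)$. As $A\to\infty$, these values of $a$ tend to $1$ and $1-\bar\pi$ respectively. The binomial bound follows for large $A$.

In (c), the error of a group median has density proportional to $\{F(1-F)\}^{(g-1)/2}f$. This density is again positive, symmetric and unimodal. Since $P\{|V+\sigma\xi|\le(K+1)\sigma\}\ge(1-\bar\pi)/2$, concavity gives
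$$F(x)\ge\frac12+\frac{c_0x}{\sigma}\quad(0\le x\le\sigma),\qquad c_0=\frac{1-\bar\pi}{4(K+1)}.$$
Let $m\ge m_*=\max(n,A^2)$. Then $A\eta\le\sigma$ and $g\ge m/(3n)$. Hoeffding's inequality, applied to the number of errors in a group that exceed $A\eta$, gives
$$P(|Z|>1)\le2\exp(-2gc_0^2A^2/m)\le2\exp\{-2c_0^2A^2/(3n)\}.$$
Thus $a$ can be taken arbitrarily close to one, uniformly in $m\ge m_*$, and $B=1$. □

**Proof of Lemma 2.** Changing the signs of all the $U_l$ leaves $G$ and $S$ unchanged, so we may assume $\theta\ge0$. Let $f$ now denote the density of $Z$. Its monotonicity gives $2xf(x)\le1$ and $2f(x)\int_0^xz^\nu\,dz\le B$. Hence
$$f(x)\le\frac1{2x},\qquad f(x)\le\frac{(1+\nu)B}{2x^{1+\nu}},\qquad x>0. \tag{9}$$

(i) If at least $b$ errors satisfy $|Z_l|\le1$, the corresponding $|U_l|$ lie in $[\theta-1,\theta+1]$. The smallest of them qualifies in the definition of $G$, so $G\ge\theta-1$. Now apply Lemma 1.

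(ii) For $x>2\theta$, (9) gives
$$P(x\le|U_i|\le x+2)\le4f(x/2)\le Cx^{-1-\nu}.$$
Sum over the index at which $G$ is attained and over the $b-1$ other indices of its cluster. Conditioning on the former observation, we obtain
$$E[G^D\mathbf 1\{G>2\theta\}]\le n\binom{n-1}{b-1}C^{b-1}E\big[|U_1|^{D-(b-1)(1+\nu)}\mathbf 1\{|U_1|>2\theta\}\big].$$
The exponent on the right equals $\nu$, and $|U_1|\le2|Z_1|$ when $|U_1|>2\theta$. The last expectation is therefore at most $2^\nu B$.

(iii) This follows from (ii) and the inequality
$$G^4\mathbf 1\{G\in I\}\le16\theta^4+\Delta(I)\,G^D\mathbf 1\{G>2\theta\}.$$

(iv) Given $|U_1|,\dots,|U_n|$, the signs are independent, and
$$E\big(\operatorname{sgn}U_l\ \big|\ |U_l|=x\big)=\frac{f(x-\theta)-f(x+\theta)}{f(x-\theta)+f(x+\theta)}\ge0 .$$
This quantity vanishes if $\theta=0$. Since $w$ is a function of the absolute values, the first two assertions follow. Moreover, $E(wS)\ge E(\tilde wS)$ for any function $\tilde w$ of the absolute values with $0\le\tilde w\le w$.

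Suppose that $\chi=1$ and $\theta\le\lambda_*$. Take $\tilde w=1$. By concavity of $x\mapsto P(|Z|\le x)$,
$$ES=P(|Z|\le\theta)^2\ge a^2\min(\theta^2,1)\ge a^4\theta^2/4 .$$

Suppose next that $\theta>\lambda_*$ and $[\theta/2,2\theta]\subset I$. Let $\Omega$ be the event that all the $|U_l|$ lie in $[\theta-1,\theta+1]$. On $\Omega$ we have $G\in[\theta/2,2\theta]$, so we may take $\tilde w=(\theta^2/4)\mathbf 1_\Omega$. By (9), $P(|Z+2\theta|\le1)\le1/(2\theta-1)\le a/2$. Hence
$$E(S\mathbf 1_\Omega)=\{P(|Z|\le1)-P(|Z+2\theta|\le1)\}^2\,P\big(\big||U_1|-\theta\big|\le1\big)^{n-2}\ge a^n/4 .$$
In both cases $c_*=a^{n+2}/16$ suffices. □

**Proof of Lemma 3.** If $p\le2$, the levels with $y_j>1$ have empty windows. Their total energy is at most
$$\sum_{y_j>1}L_j^2=R^2\sum_{y_j>1}y_j^{-2s_*}\le CR^2 .$$
So for $p\le2$ only the levels with $y_j\le1$ remain to be considered.

*Case 1.* On levels with $y_j\le1$ we have $\chi_j=1$, and every coefficient is covered. Since $x^{4-D}\le x^{4-d}$ for $x\ge1$,
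$$\sum_{y_j\le1}2^j\Delta(I_j)\le2R^d(2HR)^{4-d}\le CR^4 .$$
This settles $p\le2$.

Let $p>2$. Then $(4-d)s_*\ge4s_*-4s=2-4/p$, so $\zeta(4-d)\ge3/2$. Therefore
$$\sum_{y_j>1}2^j\Delta(I_j)\le16R^4\sum_{y_j>1}y_j^{1-\zeta(4-d)}\le CR^4 .$$
On a level with $y_j>1$ and $2^j\le R^4$, an uncovered coefficient exceeds $Ry_j^{-\zeta}$ in absolute value. For $p=\infty$ there is no such coefficient, because $\zeta<s_*$. For finite $p$, the energy of these coefficients is at most
$$(Ry_j^{-\zeta})^{2-p}L_j^p=R^2y_j^{-ps_*/4},$$
and these bounds sum to at most $CR^2$. By (7), the levels with $2^j>R^4$ have total energy at most $CL^2R^{-8s}=CR^{2+2\gamma-8s}\le CR^2$.

*Case 2.* On levels with $2^j\le R^4$, every coefficient is covered and $\Delta(I_j)=1$. These levels contribute at most $2R^4$ to the first sum.

For the intermediate levels, put
$$e_1=1-\zeta(D-4),\qquad e_2=\zeta(2-p)-ps_* .$$
Since $4s''-Ds_*=(2-p)/p-(D-4)s_*$, both $e_1$ and $e_2$ have the same sign as $4s''-Ds_*$. We also have $\lambda_j\ge1$. This is immediate if $Ds_*\ge4s''$. Otherwise $d=D$ and $y_j>R^{4-D}$, so $\lambda_j\ge R^{e_1}\ge1$.

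An uncovered coefficient thus has absolute value at most $\max(\lambda_*,2\lambda_j)\le\lambda_*\lambda_j$. The uncovered energy at level $j$ is at most $C\lambda_j^{2-p}L_j^p$.

Let $z_j=2^j/R^4>1$ if $Ds_*\ge4s''$, and $z_j=y_j\le1$ otherwise. In the first situation $L=R^{4s_*+2/p}$, so $L_j^p=R^2z_j^{-ps_*}$. In both situations, substitution gives
$$2^j\Delta(I_j)=2^j\lambda_j^{4-D}=R^4z_j^{e_1},\qquad \lambda_j^{2-p}L_j^p=R^2z_j^{e_2}.$$
If $Ds_*\ne4s''$, the sums of $z_j^{e_1}$ and $z_j^{e_2}$ are geometric and bounded by a constant. If $Ds_*=4s''$, they equal the number of intermediate levels, which is at most $C\ell_D$. □

**Proof of Lemma 4.** This is the standard white-noise argument (Ingster and Suslina, 2003), included for completeness. Adding independent random effects cannot increase the total variation distance, so assume $V\equiv0$. The averages $\bar X_{jk}$ are then sufficient and have noise level $\eta$.

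Let $R=L^{1/(4s''+1)}$, and choose $j$ with $R^4/2<2^j\le R^4$. Put
$$(k_0,u)=(2^j,\ c2^{-j/4})\ \text{ if }p\ge2,\qquad (k_0,u)=(2^{\lfloor j/2\rfloor},\ c)\ \text{ if }p<2 .$$
Split level $j$ into $k_0$ blocks of equal size. Independently in each block, place one coefficient $\pm u\eta$, with a uniformly random position and sign. The Besov norm of $\mu$ is
$$\eta2^{js_*}k_0^{1/p}u\le c\eta2^{j(s''+1/4)}\le M,$$
and $\|\mu\|_2^2=\eta^2k_0u^2\ge c^2\rho_\infty^2/2$. Using $\cosh x-1\le x^2$ on $[0,1]$, we get
$$1+\chi^2(\bar P,P_0)=\{1+k_02^{-j}(\cosh u^2-1)\}^{k_0}\le\exp(k_0^2u^42^{-j})\le e^{c^4}.$$
The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ completes the proof. □

**Proof of Lemma 5.** Write $\tau=\tau_j$, $\kappa=\kappa_j$ and $\omega^2=\sigma^2+\tau^2$. Let $\varphi_v$ be the $\mathrm N(0,v^2)$ density.

Condition on the set $\Lambda$ of subjects whose random effect is zero at the coefficient carrying the signal. Then $|\Lambda|\sim\mathrm{Bin}(m,1-\pi_j)$. Denote the conditional law of the data by $\bar P_\Lambda$. The $m$ observations of that coefficient have density
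$$f_\Lambda(x)=E_u\prod_{l\in\Lambda}\varphi_\sigma(x_l-u)\prod_{l\notin\Lambda}\varphi_\omega(x_l-u),$$
while their null density satisfies $f_0(x)\ge\pi_j^m\prod_l\varphi_\omega(x_l)$.

Under $P_0$, the likelihood ratio of $\bar P_\Lambda$ is an average of $2^j$ independent copies of $f_\Lambda/f_0$. With $u'$ an independent copy of $u$, it follows that
$$\chi^2(\bar P_\Lambda,P_0)\le2^{-j}\int\frac{f_\Lambda^2}{f_0}\le2^{-j}\pi_j^{-m}\,E_{u,u'}\big[\mathcal K_\sigma^{|\Lambda|}\,\mathcal K_\omega^{m-|\Lambda|}\big], \tag{10}$$
where
$$\mathcal K_v=\int\frac{\varphi_v(x-u)\varphi_v(x-u')}{\varphi_\omega(x)}\,dx .$$

Direct integration gives $\mathcal K_\omega=\exp(uu'/\omega^2)\le e^4$. To bound $\mathcal K_\sigma$, put $\bar u=(u+u')/2$ and use
$$\varphi_\sigma(x-u)\varphi_\sigma(x-u')=\varphi_{\sqrt2\sigma}(u-u')\,\varphi_{\sigma/\sqrt2}(x-\bar u).$$
Since $\bar u\le2\omega$ and $\omega^2\ge2\sigma^2$, we have $x^2/(2\omega^2)\le4+(x-\bar u)^2/(2\sigma^2)$. Together with $Ee^{\xi^2/4}=\sqrt2$, this gives
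$$\mathcal K_\sigma\le e^4\,\frac\omega\sigma\,\exp\Big\{-\frac{(u-u')^2}{4\sigma^2}\Big\}.$$
Here $\omega/\sigma\le\sqrt2\kappa$. The last exponential is at most one. Its expectation is at most $4/\kappa$, because the density of $u$ is bounded by $1/\tau$.

The expectation in (10) is consequently at most $C_m\kappa^{(|\Lambda|-1)_+}$. For $|\Lambda|\le b$ this is at most $C_m\kappa^{b-1}$. Use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ for these sets and $\mathrm{TV}\le1$ for the others, and average over $\Lambda$. □

**Proof of Theorem 2.** Lemmas 1 and 2 do not involve the Besov parameters. Choose $A$ and $m_*$ by Lemma 1. The thresholds satisfy
$$\sum_j2^j\lambda_{J,j}^{4-D}\le2^{J+1}+2^J\sum_{i\ge1}i^{-2}\le4\cdot2^J .$$
By Lemma 2(ii), $E[G_{jk}^2\mathbf 1\{G_{jk}\ge\lambda_{J,j}\}]\le4\theta_{jk}^2+C_1\lambda_{J,j}^{4-D}$. Hence the series $T_J$ converges absolutely almost surely and in $L_1$. Lemma 2(iii) gives
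$$\operatorname{Var}T_J\le Ev_J^2\le C2^J+32\|\theta\|_\infty^2\|\theta\|_2^2 . \tag{11}$$

Under $H_0$, and given all the absolute values, the $S_{jk}$ are independent uniform signs. Hoeffding's inequality gives $P(T_J>t_Jv_J)\le e^{-t_J^2/2}$, and these bounds sum to at most $\delta'$. Lemma 2(ii) gives $\sum_{j,k}P(G_{jk}>u_j)\le2C_1H^{-D}$, which is at most $\delta'$ for large $H$. Thus $\alpha(\phi^{\rm a})\le2\delta'$.

Now fix a ball with $Ds_*>4s''$, and let $L=M/\eta$ be large. Put $t=(\ln\ln L)^{1/2}$, choose $J$ with $2^{J(p's'+1/2)}\asymp L^{p'}/t$, and set $R_{\rm a}^2=t2^{J/2}$. Then $t_J\le Ct$. The identity $4s''+1=4s'+2/p'$ gives
$$R_{\rm a}\asymp L^{1/(4s''+1)}(\ln\ln L)^{s'/(4s''+1)} .$$
Suppose that $\|\theta\|_2\ge C_5R_{\rm a}$.

If some $|\theta_{jk}|>u_j+1$, Lemma 2(i) bounds the acceptance probability by $\beta_0+\delta'$. Otherwise choose $D_1\in(4s''/s_*,D)$. Then
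$$\|\theta\|_\infty\le C\sup_j\min\big(2^{j/D_1},\,L2^{-js_*}\big)\le CL^{1/(1+D_1s_*)}=o(R_{\rm a}/t).$$
All coefficients on levels $j\le J$ are covered. By (7), the uncovered energy on the other levels is at most
$$\sum_{j>J}(\lambda_*\lambda_{J,j})^{2-p'}L^{p'}2^{-jp's'}\le CL^{p'}2^{-Jp's'}\le CR_{\rm a}^2 .$$
Here we used $(2-p')/(D-4)<p's'$, which is trivial for $p\ge2$ and equivalent to $Ds_*>4s''$ for $p<2$.

For large $C_5$, Lemma 2(iv) now gives $ET_J\ge c_*\|\theta\|_2^2/2$. Acceptance requires $T_J\le ET_J/2$ or $t_Jv_J\ge ET_J/2$. By the inequalities of Chebyshev and Markov, and by (11), its probability is at most
$$\frac{4(1+t_J^2)Ev_J^2}{(ET_J)^2}\le C\Big(\frac{R_{\rm a}^4}{\|\theta\|_2^4}+\frac{t^2\|\theta\|_\infty^2}{\|\theta\|_2^2}\Big)\le CC_5^{-4}+o(1).$$
This is at most $\delta'$ when $C_5$ and $L$ are large. Since $h\le C\eta$, the theorem follows. □
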